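\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\wt}{\operatorname{wt}}

\title{A direct derivation of the dynamical limit shapes\\
for the restriction-induction walk on Young diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restriction and induction of representations of symmetric groups define a Markov chain on the Young diagrams of a given size. Hora inserted i.i.d.\ pausing times between its steps. He proved that initial concentration at a limit shape, in the sense of moments, persists under diffusive scaling if the pausing time has a finite mean and its characteristic function satisfies an integrability condition. We give a short proof which uses neither character asymptotics nor Fourier inversion, and which requires of the pausing time only a finite positive mean. A residue computation shows that products of free cumulants are approximate eigenfunctions of the chain, and the law of large numbers counts the steps. The same argument recovers Hora's theorem on one-sided stable pausing times.
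\end{abstract}

\section{Introduction}

Vershik--Kerov \cite{VK} and Logan--Shepp \cite{LS} discovered that a large Young diagram drawn from the Plancherel measure is close to a deterministic curve. Write $\Y_n$ for the set of diagrams with $n$ boxes, and $|\lambda|$, $l(\lambda)$ for the numbers of boxes and rows of $\lambda$. Let $\D$ be the set of continuous diagrams, that is, $1$-Lipschitz functions $\omega$ on $\R$ with $\omega(x)=|x|$ for large $|x|$. The profile $\lambda(x)$ of $\lambda\in\Y_n$ lies in $\D$, and so does its rescaling
\[
[\lambda]^{\sqrt n}(x)=\lambda(\sqrt n\,x)/\sqrt n .
\]
Each $\omega\in\D$ is encoded by its transition measure $\m_\omega$, a compactly supported probability with mean $0$. The curve $\varOmega$ of \cite{VK,LS} corresponds to the standard semicircle law. We denote moments by $M_k$ and free cumulants by $R_k$. These notions are recalled in the Appendix.

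Time evolution of limit shapes was studied by Funaki--Sasada \cite{FS} for uniform statistics, and by Hora \cite{H15,H20} for a dynamics preserving the Plancherel measure. Our aim is to simplify the proofs of the two theorems of \cite{H20}.

We first describe the dynamics. Write $\nu\nearrow\lambda$ if $\lambda$ is $\nu$ with one box added, and let $\dim\lambda$ be the dimension of the irreducible representation labelled by $\lambda$. For $\nu\in\Y_{n-1}$ with $\nu\nearrow\lambda$ and $\nu\nearrow\mu$, put
\[
P^\downarrow_{\lambda\nu}=\frac{\dim\nu}{\dim\lambda},\qquad
P^\uparrow_{\nu\mu}=\frac{\dim\mu}{n\dim\nu},
\]
all other entries being $0$. The restriction-induction chain $(Z^{(n)}_j)_{j\ge0}$ on $\Y_n$ has transition matrix $P^{(n)}=P^\downarrow P^\uparrow$; see Fulman \cite{Fu}. Let $\tau_1,\tau_2,\dots$ be i.i.d.\ pausing times, independent of the chain, with law $\psi\ne\delta_0$ on $[0,\infty)$. Set
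\[
S_j=\tau_1+\dots+\tau_j,\qquad N_s=\#\{j\ge1\mid S_j<s\},\qquad X^{(n)}_s=Z^{(n)}_{N_s},
\]
and let $M^{(n)}_s$ be the law of $X^{(n)}_s$. We use the notion of convergence of \cite{H20}.

\begin{definition}\label{def}
A sequence of probabilities $M^{(n)}$ on $\Y_n$ concentrates at $\omega\in\D$ if, for all $p\ge1$ and $k_1,\dots,k_p\ge2$,
\[
\lim_{n\to\infty}\E_{M^{(n)}}\Bigl[\,\prod_{i=1}^pM_{k_i}(\m_{[\lambda]^{\sqrt n}})\Bigr]
=\prod_{i=1}^pM_{k_i}(\m_\omega).
\]
\end{definition}

The main theorem concerns the diffusive scale $s=tn$.

\begin{theorem}\label{th1}
Suppose that $M^{(n)}_0$ concentrates at $\omega_0\in\D$ and that $\psi$ has mean $m\in(0,\infty)$. Then, for each $t>0$, $M^{(n)}_{tn}$ concentrates at the diagram $\omega_t\in\D$ determined by
\begin{equation}\label{free}
\m_{\omega_t}=(\m_{\omega_0})_{e^{-t/m}}\boxplus(\m_\varOmega)_{1-e^{-t/m}},
\end{equation}
where $\boxplus$ is free convolution and $(\,\cdot\,)_c$ is free compression. Equivalently,
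\begin{equation}\label{cum}
R_1(\m_{\omega_t})=0,\quad R_2(\m_{\omega_t})=1,\quad
R_{k+1}(\m_{\omega_t})=e^{-kt/m}R_{k+1}(\m_{\omega_0})\quad(k\ge2).
\end{equation}
\end{theorem}

Hora proved this for exponential $\psi$ in \cite{H15}. In \cite[Theorem 1.4]{H20} he proved it under the additional condition that the characteristic function $\varphi$ of $\psi$ satisfies $\int_{|\xi|\ge\delta}|\varphi(\xi)/\xi|\,d\xi<\infty$ for some $\delta>0$. That condition rules out atoms of $\psi$. It is also imposed in the later spin and wreath product versions \cite{H23,H26}. Our proof does not need it.

The second theorem concerns the one-sided stable law of index $\alpha\in(0,1)$, for which
\begin{equation}\label{stable}
\varphi(\xi)=\exp\bigl\{-|\xi|^\alpha\bigl(1-i\tan(\pi\alpha/2)\operatorname{sgn}\xi\bigr)\bigr\}.
\end{equation}
Its statement in \cite{H20} involves characters, so we need some more notation. Let $\Y^\times$ be the set of diagrams without rows of length $1$, the empty diagram included. For $\rho\in\Y^\times$ and $n\ge|\rho|$, put
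\[
A_\rho(M^{(n)})=n^{(|\rho|-l(\rho))/2}\,
\E_{M^{(n)}}\bigl[\chi^\lambda_{(\rho,1^{n-|\rho|})}/\dim\lambda\bigr],
\]
where $\chi^\lambda$ is the irreducible character and the subscript is a cycle type. The \emph{approximate factorization property} (AFP) says that $A_{\rho\sqcup\sigma}-A_\rho A_\sigma\to0$ for all $\rho,\sigma\in\Y^\times$.

\begin{theorem}\label{th2}
Suppose that $M^{(n)}_0$ concentrates at $\omega_0\in\D$ and that $\psi$ is given by \eqref{stable}. Let $t>0$, and let $\theta_n>0$ satisfy $\theta_n/n^{1/\alpha}\to\beta\in\{0,1,\infty\}$.

{\rm(1)} $M^{(n)}_{t\theta_n}$ concentrates at $\omega_0$ if $\beta=0$, and at $\varOmega$ if $\beta=\infty$.

{\rm(2)} If $\beta=1$, then for $k\ge2$
\begin{equation}\label{ml}
\lim_{n\to\infty}\E_{M^{(n)}_{t\theta_n}}\bigl[R_{k+1}(\m_{[\lambda]^{\sqrt n}})\bigr]
=R_{k+1}(\m_{\omega_0})\,\frac{\sin\pi\alpha}{\pi\alpha}
\int_0^\infty\frac{e^{-t(k\xi\cos(\pi\alpha/2))^{1/\alpha}}}{\xi^2+2\xi\cos\pi\alpha+1}\,d\xi .
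\end{equation}
In this case $M^{(n)}_{t\theta_n}$ concentrates if and only if $\omega_0=\varOmega$, and then it concentrates at $\varOmega$.

{\rm(3)} Suppose also that $M^{(n)}_0$ has the AFP and that $A_{(k)}(M^{(n)}_0)\to R_{k+1}(\m_{\omega_0})$ for $k\ge2$. Then $A_{(k)}(M^{(n)}_{t\theta_n})$ has a limit of modulus at most $|R_{k+1}(\m_{\omega_0})|$. Moreover, $M^{(n)}_{t\theta_n}$ has the AFP if and only if $\beta\ne1$ or $\omega_0=\varOmega$.
\end{theorem}

This contains \cite[Theorem 1.5]{H20}. Indeed, Biane's criterion (\cite{B01}, \cite[Section 4.4]{H16}) states that concentration at some $\omega\in\D$ is equivalent to the AFP together with the existence of limits $\lim_nA_{(k)}$ growing at most exponentially in $k$, and that these limits then equal $R_{k+1}(\m_\omega)$. So the assumption in (3) is only the initial hypothesis in the language of \cite{H20}. We quote the criterion to compare the two statements; none of our proofs uses it.

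The proof in \cite{H20} has two substantial ingredients. One is the passage from shapes to characters and back, through Biane's criterion and the asymptotics of characters in terms of free cumulants \cite{B98,IO}. The other is a Fourier analysis of the pausing times, with an inversion formula, estimates of oscillatory integrals and, in the stable case, contour deformations. We replace the first by computing the mean change of the free cumulants when one box moves. We replace the second by finding the limit of $N_s/n$, which for Theorem~\ref{th1} is the law of large numbers. The only fact about representations used to prove that theorem is the classical formula for $\dim\lambda$.

The tools have earlier sources. The identities for adding and removing a box are Kerov's \cite{K93,K00}. Olshanski \cite{Ol} used them to compute up and down operators on polynomials in the moments, in a different scaling regime. Lassalle \cite[Section 8]{La} computed the effect of an added box on free cumulants. Treating a continuous time random walk as a time change is standard; see \cite{MS}. The density in \eqref{ml} is Lamperti's \cite{Lam,Ja}.

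Section 2 derives both theorems from a one-step formula. Section 3 proves that formula, including Kerov's identities, and identifies the integral in \eqref{ml}.

\section{Proofs of Theorems}

For $\rho\in\Y^\times$ set
\[
F_\rho(\omega)=\prod_{i=1}^{l(\rho)}R_{\rho_i+1}(\m_\omega),\qquad \wt\rho=|\rho|+l(\rho),
\]
so that $F_\varnothing=1$. For $\lambda\in\Y_n$, we write $F_\rho[\lambda]$ and $R_k[\lambda]$ for the values at the rescaled diagram $[\lambda]^{\sqrt n}$. Its transition measure has $M_1=0$ and $M_2=1$ (Lemma~\ref{kerov}).

Give $M_k$ and $R_k$ weight $k$. The moment-cumulant relations are homogeneous. Hence, when $M_1=0$ and $M_2=1$, the polynomials in the moments of weight at most $d$ are exactly the linear combinations of the $F_\sigma$ with $\wt\sigma\le d$. In particular, $M^{(n)}$ concentrates at $\omega$ if and only if
\begin{equation}\label{crit}
M_2(\m_\omega)=1\qquad\text{and}\qquad
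\E_{M^{(n)}}F_\rho[\lambda]\to F_\rho(\omega)\quad\text{for all }\rho\in\Y^\times .
\end{equation}

The following one-step formula is proved in Section~\ref{sec:step}.

\begin{proposition}\label{step}
For each $\rho\in\Y^\times$ there are polynomials $q_{\rho\sigma}$ such that, for all $n\ge1$ and $\lambda\in\Y_n$,
\[
\sum_{\mu\in\Y_n}P^{(n)}_{\lambda\mu}F_\rho[\mu]
=\Bigl(1-\frac{|\rho|}{n}\Bigr)F_\rho[\lambda]
+\frac1{n^2}\sum_{\sigma\in\Y^\times:\ \wt\sigma<\wt\rho}q_{\rho\sigma}(1/n)\,F_\sigma[\lambda].
\]
\end{proposition}

Iterating it shows that the pausing times matter only through the number of steps taken.

\begin{proposition}\label{clock}
Suppose that $M^{(n)}_0$ concentrates at $\omega_0$, and let $s_n\ge0$ be times such that $N_{s_n}/n$ converges in law to a $[0,\infty]$-valued random variable $U$. Then, for every nonempty $\rho\in\Y^\times$,
\begin{equation}\label{master}
\lim_{n\to\infty}\E F_\rho[X^{(n)}_{s_n}]=F_\rho(\omega_0)\,\E e^{-|\rho|U}.
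\end{equation}
\end{proposition}

\noindent\textbf{Proof}\quad
Put $a_j=\E F_\rho[Z^{(n)}_j]$. We claim that, for some constant $C_\rho$,
\begin{equation}\label{unif}
\bigl|a_j-(1-|\rho|/n)^j\,a_0\bigr|\le C_\rho/n\qquad(j\ge0,\ n>\wt\rho).
\end{equation}
We use induction on $\wt\rho$, the case $\rho=\varnothing$ being trivial. For $\wt\sigma<\wt\rho$, the induction hypothesis and the convergence of $\E F_\sigma[Z^{(n)}_0]$ bound $\E F_\sigma[Z^{(n)}_j]$ uniformly in $j\ge0$ and $n>\wt\rho$. Proposition~\ref{step} therefore gives
\[
\bigl|a_{j+1}-(1-|\rho|/n)\,a_j\bigr|\le C/n^2
\]
with $C$ independent of $j$ and $n$. Since $\sum_{i\ge0}(1-|\rho|/n)^i=n/|\rho|$, the claim follows.

The bound \eqref{unif} is uniform in $j$, and $N_{s_n}$ is independent of the chain. Hence
\[
\E F_\rho[X^{(n)}_{s_n}]=a_0\,\E(1-|\rho|/n)^{N_{s_n}}+O(1/n).
\]
Here $a_0\to F_\rho(\omega_0)$. Also $n\log(1-|\rho|/n)\to-|\rho|$, and $e^{-u}$ is bounded and continuous on $[0,\infty]$, so
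\begin{equation}\label{gen}
\E(1-|\rho|/n)^{N_{s_n}}\longrightarrow\E e^{-|\rho|U}.
\end{equation}
This proves \eqref{master}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th1}}

Almost surely $S_j/j\to m$, and $N_s\to\infty$ as $s\to\infty$. Dividing $S_{N_s}\le s\le S_{N_s+1}$ by $N_s$ gives $s/N_s\to m$. Thus $N_{tn}/n\to t/m$ almost surely, and \eqref{master} yields
\begin{equation}\label{diff}
\E F_\rho[X^{(n)}_{tn}]\longrightarrow e^{-|\rho|t/m}F_\rho(\omega_0).
\end{equation}
The right side of \eqref{free} is a compactly supported probability with mean $0$, so it is the transition measure of a unique $\omega_t\in\D$. By \eqref{rules} and $R_2(\m_{\omega_0})=1$, its free cumulants are those in \eqref{cum}. Hence the limit in \eqref{diff} equals $F_\rho(\omega_t)$, which is \eqref{crit} for $\omega_t$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th2}}

By \eqref{stable}, $\tau_1$ is almost surely positive and not constant, and $S_j$ has the law of $j^{1/\alpha}\tau_1$. For $s>0$ and $j\ge1$ we get
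\[
\mathrm{Prob}(N_s\ge j)=\mathrm{Prob}(S_j<s)=\mathrm{Prob}\bigl((s/\tau_1)^\alpha>j\bigr).
\]
So $N_s$ has the law of $\lceil(s/\tau_1)^\alpha\rceil-1$. Proposition~\ref{clock} therefore applies with $s_n=t\theta_n$ and
\[
U=(\beta t/\tau_1)^\alpha .
\]

(1) If $\beta=0$, the limit \eqref{master} is $F_\rho(\omega_0)$. If $\beta=\infty$, it is $0=F_\rho(\varOmega)$.

(2) Formula \eqref{ml} is \eqref{master} for $\rho=(k)$, with $\E e^{-kU}$ written as an integral in Section~\ref{sec:ml}. If $\omega_0=\varOmega$, all the limits \eqref{master} vanish, which means concentration at $\varOmega$. Otherwise $r=R_{k+1}(\m_{\omega_0})\ne0$ for some $k\ge2$. The limit for $\rho=(k,k)$ then exceeds the square of the limit for $\rho=(k)$ by
\begin{equation}\label{var}
r^2\operatorname{Var}(e^{-kU})>0,
\end{equation}
so \eqref{crit} fails for every $\omega$.

(3) The hypothesis gives $A_\rho(M^{(n)}_0)\to F_\rho(\omega_0)$, by induction on $l(\rho)$. Restricting a character to $\mathfrak S_{n-1}$ and inducing back to $\mathfrak S_n$ multiplies it by the number $\mathrm{fix}$ of fixed points. Thus, as in \cite{Fu,H15},
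\[
\sum_\mu P^{(n)}_{\lambda\mu}\frac{\chi^\mu}{\dim\mu}
=\frac{\mathrm{Ind}\,\mathrm{Res}\,\chi^\lambda}{n\dim\lambda}
=\frac{\mathrm{fix}}{n}\cdot\frac{\chi^\lambda}{\dim\lambda}.
\]
Together with \eqref{gen}, this gives for nonempty $\rho\in\Y^\times$
\[
A_\rho(M^{(n)}_{t\theta_n})=A_\rho(M^{(n)}_0)\,\E(1-|\rho|/n)^{N_{t\theta_n}}
\longrightarrow F_\rho(\omega_0)\,\E e^{-|\rho|U}.
\]
These limits have modulus at most $|F_\rho(\omega_0)|$. They are multiplicative under $\sqcup$ if $\beta\ne1$ or $\omega_0=\varOmega$. In the remaining case they are not, by \eqref{var}. \hfill$\blacksquare$

\section{Technical details}

We begin with Kerov's identities \cite{K93,K00}, and include their short proof. Let $G_\lambda$ be the Stieltjes transform \eqref{G} of $\m_\lambda$. For $\nu\nearrow\mu$, let $c(\mu/\nu)$ be the content (column index minus row index) of the added box.

\begin{lemma}\label{kerov}
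If $\nu\nearrow\mu$ and $c=c(\mu/\nu)$, then
\begin{equation}\label{box}
G_\nu(z)=\bigl(1-(z-c)^{-2}\bigr)\,G_\mu(z).
\end{equation}
For $\nu\in\Y_{n-1}$ and $\lambda\in\Y_n$ we have $M_1(\m_\lambda)=0$, $M_2(\m_\lambda)=n$, and
\begin{equation}\label{updown}
\sum_{\mu:\,\nu\nearrow\mu}\frac{P^\uparrow_{\nu\mu}}{z-c(\mu/\nu)}=G_\nu(z),\qquad
\sum_{\kappa:\,\kappa\nearrow\lambda}\frac{nP^\downarrow_{\lambda\kappa}}{z-c(\lambda/\kappa)}
=z-\frac1{G_\lambda(z)}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof}\quad
Take $L>l(\nu)+1$ and put $c_i=\nu_i-i+1$ for $1\le i\le L$. Then
\[
G_\nu(z)=\frac1{z+L}\prod_{i=1}^L\frac{z-c_i+1}{z-c_i},\qquad
\frac{\dim\nu}{|\nu|!}=\frac{\prod_{i<j}(c_i-c_j)}{\prod_i(c_i+L-1)!}.
\]
The first product telescopes to \eqref{G} over rows of equal length. The second identity is Frobenius' dimension formula. A box added in row $i$ has content $c_i$ and raises $c_i$ by $1$, which gives \eqref{box}. The residue of $G_\nu$ at this content is
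\[
\frac1{c_i+L}\prod_{j\ne i}\frac{c_i+1-c_j}{c_i-c_j}=\frac{\dim\mu}{n\dim\nu},
\]
which gives the first formula of \eqref{updown}.

Starting from $G_\varnothing=1/z$ and applying \eqref{box} $n$ times, we get $1/G_\lambda=z-n/z+O(z^{-2})$. This gives the two moments and shows that $z-1/G_\lambda$ vanishes at infinity. Its poles are simple and lie at the points $c(\lambda/\kappa)$. By \eqref{box} and the first formula, its residue at $c(\lambda/\kappa)$ is $1/P^\uparrow_{\kappa\lambda}=nP^\downarrow_{\lambda\kappa}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{step}}\label{sec:step}

Fix $\lambda\in\Y_n$ and put $\epsilon=1/n$. One step of the chain removes a box of content $\sqrt n\,y$ to reach $\nu$, then adds a box of content $\sqrt n\,x$ to reach $\mu$. For $\kappa=\lambda,\nu,\mu$ put $H_\kappa(z)=1/(\sqrt n\,G_\kappa(\sqrt n\,z))$, and write $H=H_\lambda$. Lemma~\ref{kerov} becomes
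\begin{gather}
H_\nu=\frac{H}{1-\epsilon(z-y)^{-2}},\qquad
H_\mu=H\,\frac{1-\epsilon(z-x)^{-2}}{1-\epsilon(z-y)^{-2}},\label{H}\\
\E\Bigl[\frac1{z-x}\Bigm|\nu\Bigr]=\frac1{H_\nu},\qquad
\E\Bigl[\frac1{z-y}\Bigr]=z-H.\label{E}
\end{gather}
We expand all functions at $z=\infty$ and write $[z^p]$ for the coefficient of $z^p$. By \eqref{lagr},
\begin{equation}\label{R}
R_{k+1}[\kappa]=-\frac1k[z^{-1}]H_\kappa^k\qquad(\kappa=\lambda,\mu).
\end{equation}

\paragraph{The mean is a polynomial in $\epsilon$.}
Write $M_j=M_j(\m_{[\lambda]^{\sqrt n}})$, so that $z/H=1+z^{-2}+\sum_{j\ge3}M_jz^{-j}$. Regard $x,y,\epsilon,M_3,M_4,\dots$ as indeterminates of weights $1,1,2,3,4,\dots$. The series $1+\sum_{j\ge1}p_jz^{-j}$, where $p_j$ is a polynomial of weight at most $j$, form a multiplicative group. This group contains $z/H$, $1-\epsilon(z-x)^{-2}$ and $1-\epsilon(z-y)^{-2}$. By \eqref{H} it also contains $z/H_\nu$ and $H_\mu/z$. So by \eqref{R}, $F_\rho[\mu]$ is a polynomial of weight at most $\wt\rho$.

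By \eqref{E}, the expectation of a polynomial is obtained from two successive linear substitutions,
\[
x^a\longmapsto[z^{-a}](z/H_\nu),\qquad\text{and then}\qquad y^b\longmapsto-[z^{-b-2}](H/z).
\]
Both fix $1$, are linear over $\R[\epsilon,M_3,M_4,\dots]$, and do not depend on $n$ or $\lambda$. The first does not raise the weight, and the second raises it by at most $2$. Hence $\E F_\rho[\mu]$ is a finite sum
\begin{equation}\label{exp}
\E F_\rho[\mu]=\sum_{p\ge0}\epsilon^p\,Q_p(M_3,M_4,\dots),\qquad \wt Q_p\le\wt\rho+2-2p,
\end{equation}
with polynomials $Q_p$ depending only on $\rho$. For $p\ge2$, $Q_p$ is thus a linear combination of the $F_\sigma[\lambda]$ with $\wt\sigma<\wt\rho$. It remains to find $Q_0$ and $Q_1$.

\paragraph{The first two coefficients.}
From \eqref{H} and \eqref{R},
\[
R_{k+1}[\mu]\equiv R_{k+1}[\lambda]+\epsilon\Delta_k\pmod{\epsilon^2},\qquad
\Delta_k=[z^{-1}]\,H^k\Bigl(\frac1{(z-x)^2}-\frac1{(z-y)^2}\Bigr).
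\]
Differentiating \eqref{E} in $z$ gives $\E(z-x)^{-2}\equiv H'/H^2\pmod\epsilon$ and $\E(z-y)^{-2}=H'-1$. For $k\ge2$, both $H^{k-2}H'$ and $H^kH'$ are derivatives of Laurent series, so they have no $z^{-1}$ term. Therefore, modulo $\epsilon$,
\[
\E\Delta_k\equiv[z^{-1}]\bigl(H^{k-2}H'-H^kH'+H^k\bigr)=[z^{-1}]H^k=-k\,R_{k+1}[\lambda].
\]
Multiplying out the factors of $F_\rho[\mu]$ and taking the expectation, we obtain
\[
\E F_\rho[\mu]\equiv F_\rho[\lambda]+\epsilon\sum_i(\E\Delta_{\rho_i})\prod_{j\ne i}R_{\rho_j+1}[\lambda]
\equiv(1-\epsilon|\rho|)\,F_\rho[\lambda]\pmod{\epsilon^2}.
\]
With \eqref{exp}, this proves the proposition. \hfill$\blacksquare$

\subsection{The integral in Theorem~\ref{th2}}\label{sec:ml}

This is the classical computation of the law of a ratio of stable variables; see \cite{Ja}. Put $\gamma=\cos(\pi\alpha/2)$. The Laplace transform corresponding to \eqref{stable} is $\E e^{-p\tau_1}=e^{-p^\alpha/\gamma}$. Let $U=(t/\tau_1)^\alpha$ and $V=\tau_2/\tau_1$. Conditioning on $\tau_1$ gives
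\begin{equation}\label{ratio}
\E\exp\bigl\{-t(k\gamma)^{1/\alpha}V\bigr\}=\E e^{-kU}.
\end{equation}
For $p>0$,
\[
\E\frac1{p+V}=\int_0^\infty\E\bigl[\tau_1e^{-up\tau_1}\bigr]\,\E\bigl[e^{-u\tau_2}\bigr]\,du
=\int_0^\infty\frac\alpha\gamma(up)^{\alpha-1}e^{-(1+p^\alpha)u^\alpha/\gamma}\,du
=\frac{p^{\alpha-1}}{1+p^\alpha}.
\]
This identity extends analytically to $\mathbb C\setminus(-\infty,0]$. By Stieltjes inversion, the positive variable $V$ has density
\[
-\frac1\pi\operatorname{Im}\frac{p^{\alpha-1}}{1+p^\alpha}\Big|_{p=ve^{i\pi}}
=\frac{\sin\pi\alpha}{\pi}\,\frac{v^{\alpha-1}}{v^{2\alpha}+2v^\alpha\cos\pi\alpha+1},\qquad v>0.
\]
Insert this in \eqref{ratio} and substitute $\xi=v^\alpha$. Then $\E e^{-kU}$ becomes the factor multiplying $R_{k+1}(\m_{\omega_0})$ in \eqref{ml}.

\subsection*{Remark}

Formula \eqref{master} explains the loss of concentration in Theorem~\ref{th2}(2). Let $\omega^{(u)}$ be the diagram defined by \eqref{cum} with $u$ in place of $t/m$. The right side of \eqref{master} is $\E F_\rho(\omega^{(U)})$. So, in the sense of mixed moments, the rescaled diagram converges to a point on the same trajectory as in Theorem~\ref{th1}, taken at the random time $U=(t/\tau_1)^\alpha$.

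\subsection*{Appendix}

\paragraph{Profile and transition measure}
Draw $\lambda$ in the region $y\ge|x|$ with boxes of area $2$. Its profile is the upper boundary, continued by $|x|$. The local minima $x_1,\dots,x_r$ are the contents of the addable boxes, and the local maxima $y_1,\dots,y_{r-1}$ are the contents of the removable boxes. The probability $\m_\lambda$ is defined by
\begin{equation}\label{G}
G_\lambda(z)=\int\frac{\m_\lambda(dx)}{z-x}=\frac{\prod_j(z-y_j)}{\prod_i(z-x_i)}.
\end{equation}

\paragraph{Markov transform}
For $\omega\in\D$, the definition extends as
\[
\int\frac{\m_\omega(dx)}{z-x}=\frac1z\exp\int\frac{(\omega(x)-|x|)'}{2(x-z)}\,dx .
\]
The map $\omega\mapsto\m_\omega$ is a bijection from $\D$ onto the compactly supported probabilities with mean $0$ \cite{K93}. It commutes with rescaling, so $\m_{[\lambda]^{\sqrt n}}$ has Stieltjes transform $\sqrt n\,G_\lambda(\sqrt n\,z)$.

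\paragraph{Free cumulants, convolution and compression}
If $G$ is the Stieltjes transform of a compactly supported probability, its free cumulants are defined by the compositional inverse $K(w)=w^{-1}+\sum_{k\ge0}R_{k+1}w^k$ of $G$. Substituting $w=G(z)$ in $kR_{k+1}=\operatorname{Res}_{w=0}w^{-k}K'(w)$ gives Lagrange's formula
\begin{equation}\label{lagr}
R_{k+1}=-\frac1k[z^{-1}]\,G(z)^{-k},\qquad k\ge1 .
\end{equation}
The semicircle law $\m_\varOmega$ has $R_2=1$ and all other free cumulants $0$. For compactly supported probabilities $\m,\m'$ and $0<c\le1$, the free convolution $\m\boxplus\m'$ and the free compression $\m_c$ are the compactly supported probabilities characterized by
\begin{equation}\label{rules}
R_k(\m\boxplus\m')=R_k(\m)+R_k(\m'),\qquad R_k(\m_c)=c^{k-1}R_k(\m);
\end{equation}
see \cite[Lectures 12 and 14]{NS}.

\end{document}
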